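# Inductive Learning in a Closed Society: Steady States with Fading Memory Are Generically Almost Pure

Claude

*Autonomous unpublished manuscript*

## Abstract

Matsushima (1997) showed that inductive learners who do not know their payoffs end up with maximin actions and trivial subjective games, provided that their opponents use every action with a probability bounded away from zero. We remove this outside source of variety and study the steady states of large, randomly matched populations in which the opponents are learners too.

A learner starts out optimistic. She evaluates each action by a monotone, translation-equivariant statistic of her own payoffs from it, in which influence is spread over about $m$ recent uses. She chooses greedily, apart from inertia and experiments. Let $H$ be the smaller of her lifetime and the mean time between experiments.

Our main theorem concerns almost every finite $n$-person game. If $m$ and $(\log H)/m$ are large enough, then every steady state is close to a pure action profile, whether or not the game has a pure Nash equilibrium. We determine exactly which profiles occur, by means of an equilibrium concept in which probabilities are replaced by their orders of magnitude. These profiles include the pure Nash equilibria. They can also be neither Nash nor maximin, and can use an action that is strictly dominated by a mixed action. For learners who take weighted averages, the logarithmic scale is the threshold: when $\log H\ll m\ll H$, steady states approach Nash equilibria.

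We also treat a procedure with beliefs shared across actions that satisfies Matsushima's own conditions, in $2\times2$ games with distinct payoffs and no dominant action. Given enough memory and long lives, subjective games are still trivial. However, if there is no pure Nash equilibrium, exactly one population perceives its non-maximin action as dominant. All the results on games concern steady states, not convergence to them.

**JEL Classification Numbers:** C72, C73, D83.

**Keywords:** inductive learning, steady state, fading memory, rarity equilibrium, convention, subjective game.

## 1. Introduction

This paper asks what a society plays when none of its members knows the game and each learns it from experience with the others.

Matsushima (1997) gave a striking answer for an individual. A learner who stresses recent experience eventually abandons every action that is not maximin. Her subjective game becomes *trivial*: every payoff that she attributes to one action exceeds every payoff that she attributes to the others. The argument needs opponents who forever use each action with a probability bounded away from zero. A remark in that paper offers two sources for such opponents, programmed players and newborns.

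Neither source is available in a society of long-lived learners. Nobody there is programmed, and newborns are a vanishing minority. An action is abandoned only because certain opposing actions are met often enough, and those actions are being abandoned too. The maximin theorem does not say where this interaction comes to rest. The standard theory of steady state learning suggests Nash equilibrium, which is the answer for patient Bayesians (Fudenberg and Levine (1993), Fudenberg and He (2026)).

We show that the answer for inductive learners is different from both. Our learners keep a separate, fading record for each action, and start from optimistic evaluations. The class includes moving averages and exponential smoothing, with or without $\varepsilon$-greedy experiments. It also includes nonlinear rules, some of which favor risk. We write $m$ for the length of memory and $H$ for the horizon, which is the smaller of the lifetime and $1/\varepsilon$.

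The main result, Theorem 3, holds for almost every finite game once $m$ and $(\log H)/m$ are large enough. It has two parts.

* **Steady states do not mix.** In every steady state, each population uses a single action, apart from a share of order at most $H^{-\kappa/m}$, where $\kappa>0$ is a constant.
* **The resulting profiles can be identified exactly.** They are the *conventions* of the game, defined by a system of indifference conditions on the exponents of the vanishing shares. Every convention is realized by a steady state.

Hence, in almost every game without a pure Nash equilibrium, these steady states stay away from all Nash equilibria, and even from all coarse correlated equilibria. This is so even if the learners are risk neutral, experiment at a positive rate, and have a long fixed memory.

The reason is a count of equations. A learner settles on the action whose worst spell within her horizon is the least bad. Which spells occur depends on the orders of magnitude of the opposing frequencies. To first order, it does not depend on whether an opposing action has frequency $1/3$ or $2/3$. Mixing therefore cannot create the indifferences that would be needed to sustain it. Only vanishing minorities can.

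The closest earlier result is static. Weinstein (2016) proved that, in generic two-player games, Nash equilibria become almost pure under extreme risk aversion or risk love. We assume neither equilibrium play nor an extreme attitude to risk, and we allow any number of players. The criterion that governs the limit is derived from learning.

Section 2 explains the mechanism in an example. Section 3 studies one learner in an environment that may change with her horizon. Section 4 contains the main theorem. It also shows that, for weighted averages, Nash equilibrium returns when $\log H\ll m\ll H$. Section 5 turns to subjective games with shared beliefs, for which our result is limited to $2\times2$ games. Section 6 works out examples, Section 7 discusses limitations, and Section 8 reviews related work.

## 2. Learning from Other Learners: An Example

This section is informal. Its conclusions follow from Sections 3, 4 and 6.

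Firms are randomly matched with agencies to play the game in Figure 1. Everyone lives for $T$ periods, never experiments, and evaluates an action by the average of the last $m$ payoffs that it gave her.

| | trust | audit |
|---|---|---|
| **evade** | 4, 0 | 0, 3 |
| **comply** | 2, 4 | 3, 1 |

*Figure 1: An Inspection Game*

**CASE 1:** Suppose that $\log T\ll m\ll T$. Then averages stay accurate throughout life, and steady states approach the unique Nash equilibrium. Half of the firms evade, and two fifths of the agencies audit.

**CASE 2:** Suppose that lives are much longer, and that a fixed share of each population is programmed to use each action. A learning firm eventually meets $m$ audits in a row and gives up evasion. A learning agency gives up trust for the same kind of reason. The learners reach the maximin profile (comply, audit).

**CASE 3:** Keep the long lives, but remove the programmed players. A firm's evaluation of evasion falls to 2 when half of its last $m$ evasions were audited. If audits have a small frequency $p$, this takes roughly $p^{-m/2}$ periods.

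If $p$ is much larger than $T^{-2/m}$, firms give up evasion early in life. Evasion is then too rare to discourage trust, and audits disappear. If $p$ is much smaller than $T^{-2/m}$, firms go on evading, and agencies turn to audits. A steady state therefore needs $p\approx T^{-2/m}$. In the same way, the frequency of evasion must be about $T^{-4/(3m)}$.

Both frequencies vanish. Almost everyone plays (comply, trust), which is neither Nash nor maximin. The firms are kept honest by a vanishing number of audits, and the audits are kept alive by a vanishing number of evasions.

## 3. Rarities and Security Levels

A decision maker has a finite set of actions $A$, faces a finite set of states $\Omega$, and receives payoffs $u(a,\omega)$. States are drawn independently from a distribution $p$. She lives for $T$ periods, and knows neither $u$ nor $p$.

A *record* is a bounded measurable function $\xi:(0,\infty)\to\mathbb R$. Fix an integer $m\ge1$. After $j$ uses of an action, its record on the interval $((k-1)/m,k/m]$ is the payoff from the $k$-th most recent use, for $k=1,\dots,j$. Beyond $j/m$, the record equals an initial value $\bar v$. The *evaluation* of the action is $f(\xi)$. We impose three conditions.

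**Condition 1 (Monotonicity and Translation):** $f(0)=0$; $f(\xi)\le f(\xi')$ whenever $\xi\le\xi'$; and $f(\xi+z)=f(\xi)+z$ for every constant $z$.

**Condition 2 (Fading Influence):** For every bounded interval there is an integrable $w\ge0$ such that, for all records with values in that interval,
$$|f(\xi)-f(\xi')|\le\int_{\{\xi\ne\xi'\}}w(t)\,dt .$$

**Condition 3 (Initial Optimism):** $\bar v\ge\max u$.

The leading case is a *weighted average* $f(\xi)=\int\nu\xi$, where $\nu$ is a bounded probability density. The uniform density on $(0,1]$ gives the moving average of Section 2. The density $e^{-t}$ gives exponential smoothing with step size $1-e^{-1/m}$. Trimmed moving averages also qualify, as do the certainty equivalents $\alpha^{-1}\log\int\nu e^{\alpha\xi}$ for either sign of $\alpha$.

The decision rule has an experimentation rate $\varepsilon\in[0,1)$ and a fixed inertia $\lambda\in[0,1)$. In each period she experiments with probability $\varepsilon$, choosing uniformly from $A$. Otherwise she repeats her last action, if there is one, with probability $\lambda$. In the remaining case she chooses uniformly among the actions with the highest evaluation.

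Let $F(a|p)$ be the expected fraction of her life in which she uses $a$. It is a polynomial in $p$. It is strictly positive, because her first action is uniformly distributed. Put
$$H=\min\{T,1/\varepsilon\},\qquad c=\frac{\log H}{m},$$
where $1/0=\infty$. Both $\varepsilon=0$ and $T\gg1/\varepsilon$ are allowed.

**Definition 1:** A sequence of parameters $(m,T,\varepsilon)$ is a *long-run sequence* if $m\to\infty$ and $c\to\infty$. The *rarity* of $\omega$ under $p$ is the number $r(\omega)\in[0,\infty]$ defined by
$$p(\omega)=e^{-c\,r(\omega)}=H^{-r(\omega)/m}.$$

We suppress the index of the sequence. Since $\min r\le(\log|\Omega|)/c$, every limit of rarities along a long-run sequence lies in the compact set
$$R(\Omega)=\{s\in[0,\infty]^\Omega:\ \min s=0\}.$$

A *scenario* is a measurable map $\beta:(0,\infty)\to\Omega$. Its *$s$-cost* is $\int s(\beta(t))\,dt$, and its *value* for $a$ is $f(u(a,\beta(\cdot)))$.

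**Definition 2:** For $s\in R(\Omega)$, the *security level* $U(a;s)$ is the infimum of the values for $a$ of the scenarios whose $s$-cost is at most 1.

If $s\equiv0$, this is the minimal payoff of $a$. If only one state has finite rarity, it is the payoff in that state. For the moving average,
$$U(a;s)=\min\Big\{\sum_\omega q(\omega)u(a,\omega):\ q\in\Delta(\Omega),\ \sum_\omega q(\omega)s(\omega)\le1\Big\},\tag{1}$$
with $0\cdot\infty=0$.

**Theorem 1:** *Suppose that Conditions 1–3 hold. Let $p$ vary along a long-run sequence so that its rarities converge to $s$. If $b$ does not maximize $U(\cdot\,;s)$, then there is $\kappa>0$ such that eventually $F(b|p)\le H^{-\kappa}$.*

The idea is to choose a level between the security level of $b$ and that of a better action $a$. The evaluation of $b$ falls below this level in much fewer than $H$ uses. The evaluation of $a$ needs much more than $H$ uses to do so. The theorem must allow $p$ to vary, because in a steady state $p$ depends on $H$.

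We need two lemmas. To state the first, attach to each action an independent sequence of *draws*, and let the $j$-th use of the action be played against its $j$-th draw. This does not change the law of the process. Here a draw is a state; in Section 5 it will also include a signal. Lemma 1 uses the decision rule, but not the form of the evaluations.

**Lemma 1:** *Let $a\ne b$, let $x\in\mathbb R$, and assume the following.*

*(L) After $j\ge0$ uses, the evaluation of $a$ is at least a number $\underline V_j$ that is determined by its first $j$ draws, and $\Pr(\underline V_j\le x)\le\eta$ for every $j$.*

*(U) There is a set of $\ell$-tuples of draws, of probability at least $\pi>0$, such that the evaluation of $b$ is at most $x$ whenever its last $\ell$ draws form a tuple in this set.*

*Then*
$$F(b|p)\le\ell\left[\frac{2/H+\eta}{(1-\lambda)\pi}+|A|H\eta\right].\tag{2}$$

**Proof of Lemma 1:** Call a period *low* if $\underline V_j\le x$, where $j$ is the number of earlier uses of $a$. The expected number of $j<T$ with $\underline V_j\le x$ is at most $T\eta$. This bounds the expected number of passages from a non-low period to a low one.

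Every period selects $a$ with conditional probability at least $\varepsilon/|A|$. So, given the history through the $j$-th use, the count stays at $j$ for at most $\min\{T,|A|/\varepsilon\}\le|A|H$ periods in expectation. The expected number of low periods is therefore at most $T|A|H\eta$.

Attach to every draw an independent coin that decides whether inertia operates in the following period. Divide the uses of $b$ into consecutive blocks of length $\ell$. Call a block *fatal* if its draws form a tuple as in (U) and its last coin calls for no inertia.

Let $Z$ count the blocks begun in non-low periods of her life, and let $Z'$ count the fatal ones among them. Whether a block is begun in such a period is independent of that block's own draws and coins. Hence
$$EZ'\ge(1-\lambda)\pi\,EZ .$$

Suppose that a fatal block is begun in a non-low period $t$, and that the next block is begun in period $t'$. At $t'$, the evaluation of $b$ is at most $x$, and $b$ is not chosen through inertia. So either $t'$ is an experiment, or $b$ has the highest evaluation. In the second case $t'$ is low, and a passage from non-low to low has occurred in $(t,t']$.

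These intervals are disjoint, and only one begun block has no successor. Thus
$$EZ'\le1+\varepsilon T+\eta T .$$
The number of uses of $b$ is at most $\ell$ times the sum of $Z$ and the number of low periods. Dividing by $T$ and using $1/T+\varepsilon\le2/H$ gives (2). **Q.E.D.**

From now on, let $w$ be given by Condition 2 for the interval $[\min u,\bar v]$. We may assume that $W=\int w\ge1$.

**Lemma 2:** *(i) $U(a;s)$ is nondecreasing in $s$, and $U(a;s/(1-\theta))\le U(a;s)+\theta W$ for $0<\theta<1$.*

*(ii) $U(a;\cdot)$ is continuous on $R(\Omega)$.*

**Proof of Lemma 2:** Monotonicity is immediate. Let $\beta$ have $s$-cost at most 1. By Lyapunov's theorem, a finite nonatomic vector measure has a convex range. So there is a set carrying the fraction $\theta$ of both $w(t)dt$ and $s(\beta(t))dt$. On this set, replace $\beta$ by a state of rarity zero. The cost is multiplied by $1-\theta$, and the value changes by at most $\theta W$. This proves (i).

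Write $\Omega_s=\{\omega:s(\omega)<\infty\}$. For $0<\delta<1$ and $\theta=\delta/W$, the same construction yields the following fact.

(∗) *There is a scenario with values in $\Omega_s$, with $s$-cost at most $1-\theta$, and with value at most $U(a;s)+2\delta$.*

Now let $s^k\to s$, and choose $L$ with $\int_L^\infty w\le\delta$. Take the scenario given by (∗) for $s$, and replace it beyond $L$ by a state with $s^k=0$. Since $s^k\to s$ uniformly on $\Omega_s$, its $s^k$-cost is eventually at most 1. Hence $U(a;s^k)\le U(a;s)+3\delta$ eventually.

Conversely, take the scenario given by (∗) for $s^k$. The set on which it leaves $\Omega_s$ has Lebesgue measure tending to zero, because the rarities of those states tend to infinity. On that set and beyond $L$, replace it by a state with $s=0$. Its $s$-cost is then at most
$$1-\theta+L\max_{\Omega_s}|s^k-s| ,$$
which is eventually at most 1. Its value has eventually changed by at most $2\delta$. Hence $U(a;s)\le U(a;s^k)+4\delta$ eventually. **Q.E.D.**

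**Proof of Theorem 1:** Let $a$ maximize $U(\cdot\,;s)$. Choose $x$ and $\delta\in(0,1)$ with
$$U(b;s)+4\delta<x<U(a;s)-3\delta .$$
Put $\theta=\delta/W$, choose an integer $L$ with $\int_L^\infty w\le\delta$, and let $\ell=Lm$. An $\ell$-tuple of states $(\omega_k)$ has probability $H^{-C}$, where $C=m^{-1}\sum_k r(\omega_k)$.

We first verify (U). Let $\beta$ be given by (∗) for $b$ and $s$. On $(0,L]$, approximate $\beta$ in measure by maps into $\Omega_s$ that are constant on the intervals $((k-1)/m,k/m]$. Each approximation defines an $\ell$-tuple, and eventually this tuple has $C\le1-\theta/2$.

Suppose that the last $\ell$ draws of $b$, most recent first, form this tuple. Then the record of $b$ differs from $u(b,\beta(\cdot))$ only beyond $L$ and on a set of vanishing measure. Its evaluation is eventually at most $U(b;s)+4\delta<x$. So (U) holds with $\pi=H^{-1+\theta/2}$.

Next we verify (L), with $\underline V_j$ equal to the evaluation of $a$. Consider the last $\ell$ draws of $a$. If $j<\ell$, complete them with fictitious independent draws from $p$. By Conditions 1 and 3, using their payoffs in place of $\bar v$ cannot raise the evaluation.

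Put $\tilde r=r-\min r$, so that $\tilde r\in R(\Omega)$ and $\tilde r\to s$. Extend the tuple to a scenario by using a state with $\tilde r=0$ beyond $L$. If $C\le1+\theta$, this scenario has $(1-\theta)\tilde r$-cost at most 1. Condition 2 and Lemma 2 then give, for all late terms of the sequence and all $j$,
$$\underline V_j\ge U(a;(1-\theta)\tilde r)-\delta\ge U(a;\tilde r)-2\delta>x .$$

So $\underline V_j\le x$ requires a tuple of probability at most $H^{-1-\theta}$. The number of tuples is $|\Omega|^{Lm}=H^{L\log|\Omega|/c}$, and $c\to\infty$. Thus (L) eventually holds with $\eta=H^{-1-\theta/2}$.

Finally, $\ell=L(\log H)/c$. Inequality (2) gives
$$F(b|p)\le\ell\Big(\frac3{1-\lambda}+|A|\Big)H^{-\theta/2}\le H^{-\theta/3}$$
eventually. **Q.E.D.**

## 4. Steady States and Conventions

Let $G=(N,(A_i,u_i)_{i\in N})$ be a finite game. For each role $i$ there is a continuum of learners, with equal cohorts of ages $1,\dots,T$. In every period, one learner from each population is matched at random.

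Population $i$ has its own $f_i$, $\lambda_i$ and $\bar v_i$, and these satisfy Conditions 1–3. The parameters $(m,T,\varepsilon)$ are common. For a learner in role $i$, the state is the profile of opposing actions, so $\Omega=A_{-i}$.

**Definition 3:** A mixed action profile $\sigma$ is a *steady state* if $\sigma_i=F_i(\cdot\,|\sigma_{-i})$ for every $i$, where $\sigma_{-i}$ is the product distribution.

Steady states exist by Brouwer's theorem. Rarities add under product distributions. For $s=(s_i)\in\prod_iR(A_i)$, we therefore write $U_i(a_i;s)$ for the security level of $a_i$ against the rarities $a_{-i}\mapsto\sum_{j\ne i}s_j(a_j)$.

**Definition 4:** A profile $s\in\prod_iR(A_i)$ is a *rarity equilibrium* if, for every $i$,
$$s_i(a_i)<\infty\quad\Longrightarrow\quad a_i\text{ maximizes }U_i(\cdot\,;s).$$
It is *pure* if each $s_i$ has exactly one zero $a_i^*$. In that case $a^*$ is called a *convention*.

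Let $E(G)$ be the set of rarity equilibria. It is compact by Lemma 2(ii).

Every pure Nash equilibrium is a convention: give all other actions infinite rarity. Every convention gives each player at least her pure maximin payoff, since
$$u_i(a^*)\ge U_i(a_i^*;s)=\max_{a_i}U_i(a_i;s)\ge\max_{a_i}\min_{a_{-i}}u_i(a_i,a_{-i}).$$

**Theorem 2:** *In every finite game, along every long-run sequence, each limit point of the rarities of steady states is a rarity equilibrium. In particular, $E(G)$ is nonempty.*

**Proof of Theorem 2:** Let the rarities converge to $s$ along a subsequence. If $b$ does not maximize $U_i(\cdot\,;s)$, Theorem 1 gives $\sigma_i(b)\le H^{-\kappa}$. The rarity of $b$ is then at least $\kappa m$, which tends to infinity. So $s_i(b)=\infty$. **Q.E.D.**

We now state the main theorem.

**Theorem 3:** *Fix the action sets and evaluation rules $f_i$ that satisfy Conditions 1 and 2. For Lebesgue almost every payoff array $u$, the set $E(G)$ is finite and all its elements are pure. For every such $u$, and any $\lambda_i\in[0,1)$ and $\bar v_i\ge\max u_i$, the following properties hold.*

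*(i) Along every long-run sequence, the set of rarity profiles of steady states converges to $E(G)$ in the Hausdorff topology.*

*(ii) There are $m_0,c_0,\kappa>0$ such that, whenever $m\ge m_0$ and $\log H\ge c_0m$, every steady state $\sigma$ satisfies*
$$\sigma_i(a_i)\le H^{-\kappa/m}\quad\text{for all }i\text{ and all }a_i\ne a_i^*\tag{3}$$
*for some convention $a^*$.*

*(iii) For the same parameters, every convention $a^*$ has a steady state that satisfies (3).*

Thus, for each fixed $m\ge m_0$, the set of steady states converges exactly to the set of conventions as $H\to\infty$. A pure profile that is not a Nash equilibrium lies outside the closed set of coarse correlated equilibria. So if the game has no pure Nash equilibrium, all steady states are eventually bounded away from that set.

The proof starts by counting. A population with $k$ actions of finite rarity must satisfy $k-1$ indifference conditions. If one of these actions has rarity zero, the population supplies $k-1$ unknown rarities. If two have rarity zero, it supplies only $k-2$, and the system is overdetermined. The second step constructs a steady state near each solution. This needs a separate argument, because $F_i$ becomes discontinuous in the limit precisely where the indifferences hold.

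**Proof of Theorem 3:**

*Step 1: Generic regularity.* Given $s\in E(G)$, select for each $i$ an action $a_i^*$ with $s_i(a_i^*)=0$. Let $M_i$ be the set of maximizers of $U_i(\cdot\,;s)$ other than $a_i^*$. Let
$$P_i=\{a\in A_i:0<s_i(a)<\infty\}\subseteq M_i .$$
The *type* of $s$ consists of $a^*$, the sets $M_i$ and $P_i$, and the values, $0$ or $\infty$, of $s_i$ outside $P_i$. There are finitely many types. Fix one, and put
$$d=\sum_i|P_i|\le e=\sum_i|M_i| .$$
Each $y\in(0,\infty)^d$ determines a profile $s(y)$, which has the coordinates $y$ on the sets $P_i$ and the prescribed values elsewhere.

Write $u_i(a,a_{-i})=u_i^0(a,a_{-i})+z_i(a)$, where $u_i^0$ vanishes at a fixed reference profile of the opponents. The arrays $u^0$ form a vector space, say of dimension $k$. By Condition 1,
$$U_i(a;s)=U_i^0(a;s)+z_i(a),$$
where $U_i^0$ is computed from $u^0$. An equilibrium of the given type therefore solves
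$$z_i(a)-z_i(a_i^*)=U_i^0(a_i^*;s(y))-U_i^0(a;s(y))\qquad(i\in N,\ a\in M_i).$$
Write this system as $\zeta(u)=\gamma(u^0,y)$, with values in $\mathbb R^e$.

Condition 1 makes each $U_i^0$ 1-Lipschitz in $u^0$ for the supremum norm. If $(1-\theta)y\le y'\le y/(1-\theta)$, the same inequalities hold between the sums of opposing rarities. By Lemma 2(i), the security levels then differ by at most $\theta W$, where $W$ can be chosen locally uniformly in $u^0$. Hence
$$\Gamma(u^0,y)=(u^0,\gamma(u^0,y))$$
is a locally Lipschitz map from an open subset of $\mathbb R^{k+d}$ into $\mathbb R^{k+e}$.

We use standard facts about such maps (Evans and Gariepy (1992), Chapters 2 and 3). If $d<e$, the whole image is null. If $d=e$, the map is differentiable almost everywhere and sends null sets to null sets. Moreover, by the area formula, it sends the set where its derivative is singular to a null set.

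The map $u\mapsto(u^0,\zeta(u))$ is linear and onto, so the preimage of a null set is null. Remove these preimages for all types. In every remaining game, every equilibrium $s(y^*)$ has $d=e$, and $\gamma(u^0,\cdot)$ has an invertible derivative at $y^*$.

The equality $d=e$ means that $P_i=M_i$ for every $i$. A second action of rarity zero would lie in $M_i\setminus P_i$, and so would a maximizer of infinite rarity. We conclude the following.

(a) The equilibrium is pure.

(b) No action outside $S_i=P_i\cup\{a_i^*\}$ is a maximizer.

(c) The map $h$ with coordinates $h_{i,a}(y)=U_i(a;s(y))-U_i(a_i^*;s(y))$, for $a\in P_i$, vanishes at $y^*$ and has an invertible derivative $J$ there.

By (b) and continuity, every equilibrium close enough to $s(y^*)$ has infinite rarities outside the sets $S_i$. It is thus of the form $s(y)$ with $h(y)=0$. By (c), $y=y^*$. Equilibria are therefore isolated, and the compact set $E(G)$ is finite.

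*Step 2: Every equilibrium is approached by steady states.* Fix an equilibrium $s(y^*)$ and a long-run sequence. Put $\hat h(y)=J(y-y^*)$. We give $y$, $h$ and $\hat h$ an additional coordinate, equal to 0, at each $a_i^*$.

Let $Y\subset(0,\infty)^d$ be a closed Euclidean ball centered at $y^*$; if $d=0$, it is a point. Take it small enough that (b) holds against $s(y)$ for all $y\in Y$, and that
$$\|h(y)-\hat h(y)\|_\infty<\tfrac12\|\hat h(y)\|_\infty\qquad(y\in Y,\ y\ne y^*).\tag{4}$$

Let $Q$ be the product of the intervals $[0,H^{-1/\sqrt m}]$, one for each $i$ and each $a\notin S_i$. For $(y,q)\in Y\times Q$ and late terms of the sequence, define $\sigma(y,q)$ as follows. Each $a\notin S_i$ has probability $q_{i,a}$. The remaining mass is divided over $S_i$ in proportion to $e^{-cy_{i,a}}$.

Actions outside $S_i$ then have rarity at least $\sqrt m$. Consequently, whenever $y\to\bar y$ along a subsequence, the rarities of $\sigma(y,q)$ converge to $s(\bar y)$.

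Let $\sigma_i'=F_i(\cdot\,|\sigma_{-i}(y,q))$, which is strictly positive. Define
$$y'_{i,a}=\frac1c\log\frac{\sigma_i'(a_i^*)}{\sigma_i'(a)}\quad(a\in S_i),\qquad q'_{i,a}=\min\{\sigma_i'(a),H^{-1/\sqrt m}\}\quad(a\notin S_i).$$
Let $\Pi$ be the nearest-point projection onto $Y$. The map
$$(y,q)\mapsto\big(\Pi[y+J^{-1}(y'-y)],\ q'\big)$$
is continuous from $Y\times Q$ to itself, so it has a fixed point. At a fixed point, either $y'=y$, or
$$y\in\partial Y\quad\text{and}\quad y'-y=\tau\hat h(y)\ \text{ for some }\tau>0.\tag{5}$$

Choose a fixed point for each term of the sequence. On any subsequence with $y\to\bar y$, Theorem 1 and (b) give $\sigma'_i(a)\le H^{-\kappa}<H^{-1/\sqrt m}$ eventually, for all $a\notin S_i$. Since $Y$ is compact, it follows that eventually
$$q_{i,a}=\sigma'_i(a)\quad\text{for all }a\notin S_i .$$

Suppose that (5) occurs infinitely often. Pass to a subsequence on which (5) holds, $y\to\bar y\in\partial Y$, and there are fixed $i$ and $b\in S_i$ with two properties:

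* the norm $\|\hat h(y)\|_\infty$ is attained at a coordinate of player $i$;
* the action $b$ minimizes $\hat h_{i,\cdot}(y)$ on $S_i$.

Both properties persist at $\bar y$. Since $\hat h_{i,a_i^*}=0$, the largest coordinate of $\hat h_{i,\cdot}(\bar y)$ exceeds $\hat h_{i,b}(\bar y)$ by at least $\|\hat h(\bar y)\|_\infty$. By (4), $b$ does not maximize $U_i(\cdot\,;s(\bar y))$. Theorem 1 gives $\sigma_i'(b)\le H^{-\kappa'}$ for some $\kappa'>0$.

Let $a$ be a most frequent action under $\sigma_i'$. Eventually $a\in S_i$, and
$$y'_{i,b}-y'_{i,a}=\frac1c\log\frac{\sigma'_i(a)}{\sigma'_i(b)}\ge\kappa'm-\frac{\log|A_i|}{c}\longrightarrow\infty .$$
But (5) and the choice of $b$ imply
$$y'_{i,b}-y'_{i,a}=y_{i,b}-y_{i,a}+\tau\big(\hat h_{i,b}(y)-\hat h_{i,a}(y)\big)\le y_{i,b}-y_{i,a},$$
which is bounded. This is a contradiction.

So eventually $y'=y$. Then $\sigma'_i$ and $\sigma_i(y,q)$ agree outside $S_i$ and have the same ratios on $S_i$. They are equal, and $\sigma(y,q)$ is a steady state. Since $Y$ can be taken arbitrarily small, $s(y^*)$ is approached by the rarities of steady states.

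*Step 3: Conclusion.* Step 2 and Theorem 2 prove (i). Choose $\kappa>0$ smaller than every positive coordinate of every element of the finite set $E(G)$. An equilibrium with convention $a^*$ lies in the open set where all actions other than the $a_i^*$ have rarity above $\kappa$. On this set, (3) holds. If no $m_0$ and $c_0$ made (ii) and (iii) true, there would be a long-run sequence of counterexamples. This would contradict (i). **Q.E.D.**

The next result shows that, for weighted averages, the comparison of $m$ with $\log H$ is the right one.

**Theorem 4:** *Suppose that every $f_i$ is a weighted average and that Condition 3 holds. If $m\to\infty$, $H/m\to\infty$ and $(\log H)/m\to0$, then in every finite game each limit point of steady states is a Nash equilibrium.*

**Proof of Theorem 4:** Let $\sigma\to\bar\sigma$ along a subsequence, and suppose that $u_i(b,\bar\sigma_{-i})<x<u_i(a,\bar\sigma_{-i})$. Take $\ell=Lm$, with $L$ so large that the weight beyond $L$ is negligible compared with these two gaps. Complete short histories of $a$ with fictitious draws, as in the proof of Theorem 1.

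Each draw has weight at most $(\sup\nu_i)/m$, so the squared weights sum to $O(1/m)$. Hoeffding's inequality eventually gives (L) with $\eta=e^{-\alpha m}$ for some $\alpha>0$, and (U) with $\pi=1/2$. By (2),
$$\sigma_i(b)=O\big(m/H+mHe^{-\alpha m}\big)\to0 .$$
So $\bar\sigma_i$ uses only best replies. **Q.E.D.**

## 5. Subjective Games with Shared Beliefs

So far, the evaluation of an action has changed only when that action is used. Matsushima's learner also holds beliefs about the opponents, which move whichever action she takes. We now treat such a learner in $2\times2$ games.

After each match, a learner in role $i$ sees a signal $\phi\in A_j$ of the opposing action. Its distribution depends only on that action, and is fixed. Every signal always has probability at least $q_0>0$, where $q_0$ may be very small.

Her subjective payoff $v_i(a,\phi)$ is the average of the last $m$ payoffs received with action $a$ and signal $\phi$. Missing entries are set to $\bar v_i\ge\max u_i$. Her belief is the empirical distribution of her last $m$ signals, or of all her signals if she has fewer, and is uniform at birth. She evaluates an action by its subjective expected payoff. She follows the decision rule of Section 3 with $\varepsilon=0$ and $0<\lambda<1$.

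This procedure satisfies the consistency requirement and Conditions 2–6 of Matsushima (1997). Steady states are defined as before, and they exist for the same reason.

Assume that each player's four payoffs are distinct and that neither player has a dominant action. Call an action *bold* if it can give the player her lowest payoff. Her other action is her maximin action. Let $\hat a_j$ be the action of $j$ to which the bold action of $i$ is the best reply. Player $i$ receives her lowest payoff when her bold action meets the other action of $j$.

**Theorem 5:** *In such a $2\times2$ game, fix $m$ larger than, for each player, the range of her payoffs divided by the smallest gap between them. Let $T\to\infty$, and let steady states converge to $\bar\sigma$. Then the following properties hold.*

*(i) $\bar\sigma$ is a pure profile $a^*$, which is either a Nash equilibrium or $\hat a=(\hat a_1,\hat a_2)$.*

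*(ii) In each population $i$, with $b\ne a_i^*$, the share of learners who have*
$$\min_\phi v_i(a_i^*,\phi)>\max_\phi v_i(b,\phi)$$
*tends to one.*

*(iii) If the game has no pure Nash equilibrium, then $a^*=\hat a$, and exactly one of its two components is not maximin.*

Property (ii) says that the subjective game is trivial, with dominant profile $a^*$. Property (iii) says that this profile need not be the maximin profile. Of Matsushima's two conclusions, the first survives in these games when the society is closed, and the second does not.

**Proof of Theorem 5:** We apply Lemma 1 with $H=T$. A draw is now an opposing action together with a signal. Whatever the belief, the evaluation of an action lies between its two subjective payoffs. We take $\underline V_j$ to be the smaller of the two for action $a$.

For (U), we use $\ell=2m$ draws that all have the same opposing action $\omega$, with each signal occurring $m$ times. After these draws, both subjective payoffs of $b$ equal $u_i(b,\omega)$. The probability of this tuple is bounded away from zero whenever $\sigma_j(\omega)$ is. We obtain two facts.

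(A) *If $\bar\sigma_j(\hat a_j)<1$, then population $i$ uses its bold action with frequency $O(1/T)$.*

Indeed, let $b$ be the bold action, $\omega\ne\hat a_j$, and $x=u_i(b,\omega)$. The subjective payoffs of the maximin action always exceed $x$. So $\eta=0$, and (2) applies.

(B) *If $\sigma_j(\omega)=1-O(1/T)$, then population $i$ uses its best reply to $\omega$ with frequency $1-O(1/T)$.*

Indeed, let $a$ be the best reply, $b$ the other action, and $x=u_i(b,\omega)$. By the choice of $m$, a subjective payoff of $a$ can be at most $x$ only if at least two of its entries come from the opposing action other than $\omega$. Given the signals, the draws are independent, and each has that other action with probability $O(1/T)$. So $\eta=O(T^{-2})$ uniformly in the number of uses, and (2) applies.

If $\bar\sigma$ is not the pure profile $\hat a$, then (A) applies to some population $i$. Apply (B) first to the other population, and then to $i$. This shows that $\bar\sigma$ is a pure Nash equilibrium, which proves (i).

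For (ii), pick a learner of uniformly distributed age, and fix an integer $k$. With probability tending to one, she played $a_i^*$ against $a_j^*$ in each of the last $k$ periods. The probability that some signal occurred fewer than $m$ times in $k$ periods tends to zero as $k\to\infty$, uniformly in $T$. Hence, with probability tending to one, both $v_i(a_i^*,\cdot)$ equal $u_i(a^*)$.

Let $B_t$ be the event that these equalities hold at age $t$, and that $v_i(b,\phi)\ge u_i(a^*)$ for some $\phi$. Suppose $t\le T-m$ and $T$ is large. Given any history in $B_t$, the next $m$ periods all bring $a_j^*$ and this signal $\phi$ with probability at least $(q_0/2)^m$.

If she does not use $b$ in those periods, her subjective payoffs are unchanged and her belief is concentrated on $\phi$. She then chooses $b$ with probability at least $(1-\lambda)/2$. Thus, for a constant $C$,
$$\Pr(B_t)\le C\sum_{t'=t}^{t+m}\Pr(\text{she uses }b\text{ at age }t').$$
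The average of $\Pr(B_t)$ over all ages is at most $C(m+1)\sigma_i(b)+m/T$, which tends to zero. This proves (ii).

For (iii), observe that if both components of $\hat a$ are bold, then $\hat a$ is a Nash equilibrium. If both are maximin, then the bold action of player 1 and the maximin action of player 2 form a Nash equilibrium. Both cases are excluded, and (i) gives $a^*=\hat a$. **Q.E.D.**

## 6. Several Examples

The examples rely on Theorems 2 and 5, so they need no genericity assumption.

**Inspection Game:** Consider Figure 1, with any rules that satisfy Conditions 1–3.

Suppose that "audit" has rarity zero. Then "evade" has security level 0, and so has infinite rarity. This makes "trust" strictly better than "audit", a contradiction. Hence "trust" is the agency's only action of rarity zero. If "evade" had rarity zero, "trust" would have security level 0 and would not be a maximizer. So every rarity equilibrium is pure, with convention (comply, trust).

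"Audit" must have finite rarity, since otherwise "comply" would not be a maximizer. The same then holds for "evade", since otherwise "audit" would not be a maximizer. For moving averages, (1) gives the indifference conditions
$$4\Big(1-\frac1{s(\text{audit})}\Big)=2,\qquad4\Big(1-\frac1{s(\text{evade})}\Big)=1 .$$
So $s(\text{audit})=2$ and $s(\text{evade})=4/3$, as found in Section 2.

With shared beliefs and $m\ge5$, Theorem 5 gives the same convention. Almost all agencies then regard trust as dominant, although it is the one action that can give them their lowest payoff.

**Hawk-Dove Game:** Let "dove" earn 1 against "dove" and 0 against "hawk". Let "hawk" earn 3 and $-1$, respectively. When the two populations use the same procedure, symmetric steady states exist by Brouwer's theorem.

In a symmetric rarity equilibrium, the rarity of "hawk" can be neither 0 nor $\infty$. For moving averages, indifference requires $1-1/s=3-4/s$, so $s(\text{hawk})=3/2$. Along long-run sequences, the share of hawks in symmetric steady states is therefore $H^{-(3/2+o(1))/m}$. Here the maximin prediction (dove, dove) is recovered without programmed hawks.

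**A Dominated Convention:** In Figure 2, "middle" is strictly dominated by the equal mixture of "top" and "bottom".

| | left | right |
|---|---|---|
| **top** | 3, 0 | 0, 6 |
| **middle** | 1, 4 | 1, 2 |
| **bottom** | 0, 6 | 3, 3 |

*Figure 2: A Game Whose Only Convention Is Not Rationalizable*

If "right" had rarity zero, "top" would have infinite rarity. The security level of "left" would be at least 4, and that of "right" at most 3, a contradiction. So "left" is the column player's only action of rarity zero, and "bottom" has infinite rarity. If "top" had rarity zero, "left" would have security level 0 and would not be a maximizer.

Hence, along every long-run sequence, all steady states converge to (middle, left). The comparisons are strict, so this holds on an open set of games.

**Matching Pennies:** In the exactly symmetric game, the uniform mixture is a steady state for all parameters. The exceptional null set in Theorem 3 therefore cannot be dropped.

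## 7. Discussions

The conclusions depend on how memory compares with experience. For weighted averages, letting $m$ grow faster than $\log H$, but more slowly than $H$, gives Nash equilibrium. Fixing a long memory and letting $H$ grow gives, generically, the conventions. A given learner thus comes closer to the second regime as she lives longer and experiments less. We have not characterized the range in which $(\log H)/m$ has a positive finite limit. The constants $m_0$ and $c_0$ are not explicit, and the bound (3) decreases slowly when $m$ is large.

Theorem 3 assumes that all members of a population use the same procedure. If procedures differ within a population, its members may settle on different actions, and the aggregate may be mixed.

Two further questions remain open. The first is stability: we have determined the steady states, but have not shown that a society converges to one of them. The second is whether generic purity holds with shared beliefs in games larger than $2\times2$. Lemma 1 still applies there. However, the largest and the smallest subjective payoff of an action fall at different speeds, so it does not deliver the exact indifference conditions used in Theorem 3.

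## 8. Evolution and Learning

That greedy learning with recency leads to maximin actions in a fixed environment is due to Matsushima (1997) and Sarin and Vahid (1999). Denrell and March (2001) call the underlying bias the hot stove effect. The comparison of a window of length $m$ with the logarithm of the sample size goes back to Erdős and Rényi (1970). Theorem 1 brings these ideas to environments whose probabilities vanish together with $1/H$.

The population model is that of Fudenberg and Levine (1993). Fudenberg and He (2026) prove that Bayesian steady states approach Nash equilibrium, for a broad class of priors, at any relative rates of patience and lifetime. Theorems 3 and 4 show that, with fading memory, the relative rates decide whether mixed equilibria can be approached at all. Kash, Friedman and Halpern (2009) study large populations of learners who take many fresh samples of every action in each stage, which is closer to the regime of Theorem 4.

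Flokas et al. (2020) show that mixed equilibria are not asymptotically stable under regularized learning. In our main regime, nondegenerate mixtures generically fail even to be limits of steady states. Xu and Zhao (2024) study Q-learning with vanishing exploration among fixed opponents, and obtain the strict Nash equilibrium in their class of games.

As noted in the introduction, generic purity under extreme risk attitudes is due to Weinstein (2016) for two players. The use of orders of magnitude as a primitive appears in Spohn's (1988) ranking functions, and in the mutation counts of Kandori, Mailath and Rob (1993) and Young (1993). Those counts are fixed by the game and the model of mistakes, whereas our rarities are equilibrium variables. Max-plus analogues of Nash equilibrium are studied by Allamigeon, Gaubert and Meunier (2023) and Radul (2026). Step 1 of the proof of Theorem 3 is a Lipschitz version of the regularity argument of Harsanyi (1973).
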